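# Optimal Curvature Bounds for Resilient Monotone Sequential Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In resilient sequential maximization, a designer selects $\alpha_t$ elements at each of $T$ steps, and an attacker removes up to $\beta_t$ of them. Tzoumas, Jadbabaie, and Pappas proved the approximation ratio $(1-c)^5$ for monotone objectives of total curvature $c$, and $(1-\kappa)^4$ for monotone submodular objectives of curvature $\kappa$. They left the best possible ratios open. Let $\rho=\max_t\beta_t/\alpha_t$. We prove that, for monotone objectives and every $T$, the best ratio attainable with polynomially many function evaluations is exactly
$$\max\Big\{(1-c)^2,\ 1-\frac{c}{1-\rho}\Big\}.$$
It is attained by a deterministic algorithm that knows neither $c$ nor the $\beta_t$, and never observes the removals. Exceeding it by a constant takes exponentially many evaluations, even for randomized algorithms that observe them. For submodular objectives, the best ratio lies between $1-\kappa+\kappa(1-\rho)/4$ and $1-\kappa+\kappa(1-\rho)$. Hence the known ratio $1-\kappa$ of myopic selection is optimal when removals are unrestricted, and can be improved whenever $\kappa>0$ and $\rho<1$.

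## I. Introduction

Many design tasks consist of repeated choices among components that may stop working. Examples include:

- *Sensor scheduling:* which measurements should an estimator request in each period, if some will be jammed?
- *Actuator scheduling:* which inputs should a controller use in each period, if some will fail?
- *Experiment design:* which trials should form each batch, if some outcomes will be lost?

Tzoumas, Jadbabaie, and Pappas [1] modelled such tasks by the game
$$f^\star=\max_{A_1\subseteq V_1}\ \min_{B_1\subseteq A_1}\cdots\max_{A_T\subseteq V_T}\ \min_{B_T\subseteq A_T} f\Big(\bigcup_{t=1}^T (A_t\setminus B_t)\Big),\tag{1}$$
where $|A_t|=\alpha_t$, $|B_t|\le\beta_t$, and $f$ is non-decreasing. Their main theorem guarantees $(1-c_f)^5f^\star$, where $c_f$ is the total curvature of $f$. For submodular $f$ of curvature $\kappa_f$, it guarantees $(1-\kappa_f)^4f^\star$. The journal version [2, Theorem 10] keeps these ratios for $T>1$, and gives $(1-c_f)^3$ and $(1-\kappa_f)(1-e^{-\kappa_f})/\kappa_f$ for $T=1$. It lists the tightness and optimality of these bounds as open problems.

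Most other work concerns a single step. For submodular $f$, Orlin, Schulz, and Udwani [3] approach the ratio $1-1/e$ for a constant number of removals. The asymptotic ratio $0.387$ holds for $\beta_1=o(\sqrt{\alpha_1})$ [3] and, more generally, for $\beta_1=o(\alpha_1/\log^3\alpha_1)$ [4]. Guarantees for more removals, in terms of curvature or related parameters, appear in [5], [6]. Without removals, greedy selection has ratio $1/(1+\kappa_f)$ [10], and the optimal ratios are $1-\kappa_f/e$ and $1-c_f$ [11].

Zhou et al. [7] and Corah [8] observed that the *myopic* rule, which ranks elements by their individual values, has the single-step ratio $1-\kappa_f$; see also [9]. The same argument gives $1-\kappa_f$ and $(1-c_f)^2$ for every $T$ (Remark 1). We therefore take these two ratios as the ones to beat, and claim no credit for attaining them.

**Contributions.** Let $\rho=\max_t\beta_t/\alpha_t$.

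- (*Monotone objectives*) We give an algorithm with ratio $\max\{(1-c_f)^2,\,1-c_f/(1-\rho)\}$ for every $T$ (Theorem 1).
- (*Submodular objectives*) The same algorithm has ratio $\max\{1-\kappa_f,\,(1-\rho)/(1-\rho+\kappa_f)\}$. A variant has ratio at least $1-\kappa_f+\kappa_f(1-\rho)/4$ (Theorem 2).
- (*Optimality*) With subexponentially many evaluations, the ratio for monotone objectives cannot be improved for any curvature, removal fraction, or horizon. For submodular objectives, $1-\kappa_f\rho$ cannot be exceeded (Theorem 3).

Several ingredients have precedents. Algorithm 1 works on the Lovász extension [12]. Zhang, Tatti, and Gionis [13] equalize expected losses by down-sampling elements of large gain, in a coreset problem with deletions fixed in advance. Algorithm 2 reweights a modular part of $f$, as in [11], and uses labelled copies of elements, as in [14]. Theorem 3 hides a random set from the oracle, as in [15], [16].

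**Notation.** We write $f(v)=f(\{v\})$, $f(X\mid Y)=f(X\cup Y)-f(Y)$, and $X_{1:t}=X_1\cup\dots\cup X_t$. For a vector $w$, we write $w(X)=\sum_{v\in X}w_v$. Also, $y^+=\max\{y,0\}$ and $[m]=\{1,\dots,m\}$.

## II. Resilient Monotone Sequential Maximization

**Definition 1 (Monotonicity).** A set function $f$ is *non-decreasing* if $X\subseteq Y$ implies $f(X)\le f(Y)$.

**Problem 1.** The data are disjoint finite sets $V_1,\dots,V_T$ with union $V$, a non-decreasing $f:2^V\to\mathbb R$ with $f(\emptyset)=0$, and integers $0\le\beta_t\le\alpha_t\le|V_t|$. At step $t$, the designer selects $A_t\subseteq V_t$ with $|A_t|=\alpha_t$. The attacker then removes $B_t\subseteq A_t$ with $|B_t|\le\beta_t$. Both may use all earlier moves. The designer's goal is to maximize $f(A_{1:T}\setminus B_{1:T})$.

The benchmark is the game value $f^\star$ in (1). Steps with $\alpha_t=0$ can be dropped, so we assume $\alpha_t\ge1$. The *removal fraction* and the corresponding odds are
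$$\rho=\max_t\frac{\beta_t}{\alpha_t},\qquad b=\frac{\rho}{1-\rho}\quad(\text{if }\rho<1).$$
Algorithms access $f$ only by evaluating it on sets. We count evaluations and exact arithmetic operations.

## III. Algorithms for Problem 1

### A. Intuition behind Algorithm 1

Greedy selection is fragile because one valuable element can affect all later marginal gains. If that element is removed, the gains that justified the later choices may disappear. Myopic selection avoids this dependence, but it ignores all interactions between elements.

Algorithm 1 measures gains against a *random subset* $S$ of the elements selected so far. Valuable elements belong to $S$ with small probability. The probabilities are set so that every element of $A_t$ contributes the same amount $\theta_t$ to $\mathbb E f(S)$, while every rejected element of $V_t$ has shown an expected gain of at most $\theta_t$. The effect of a removal on $S$ can then be bounded by counting the removed elements.

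The right level $\theta_t$ is not known in advance. Since the Lovász extension is positively homogeneous, we can work at level one and rescale afterwards. The *price* of an element is the weight it needs in order to raise the extension by one, and the algorithm repeatedly picks the cheapest element.

### B. Description of steps in Algorithm 1

The law of $S$ is stored as a list of outcomes and probabilities. Nothing is sampled, so the algorithm is deterministic.

**Algorithm 1.** Start with $S=\emptyset$. For $t=1,\dots,T$, perform the following steps.

1. *Averaging.* Define $h(X)=\mathbb E f(X\mid S)$ for $X\subseteq V_t$.

2. *Selection.* For $i=1,\dots,\alpha_t$, let $Z_{i-1}(\omega)=\{a_j: j<i,\ z_j>\omega\}$. Give each unselected $v\in V_t$ the price
$$\pi_i(v)=\min\Big\{z\ge0:\int_0^z h\big(v\mid Z_{i-1}(\omega)\big)\,d\omega=1\Big\},\tag{2}$$
with $\min\emptyset=\infty$. Select an element $a_i$ of least price, and let $z_i$ be its price. If all prices are infinite, select the remaining $a_i,\dots,a_{\alpha_t}$ arbitrarily and call step $t$ *degenerate*. Output $A_t=\{a_1,\dots,a_{\alpha_t}\}$.

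3. *Rescaling.* If step $t$ is degenerate, set $\theta_t=0$, $S_t=\emptyset$, and $k=1$. Otherwise, let $z_k$ be the largest of the $z_i$, and set
$$\theta_t=1/z_k,\qquad S_t=\{a_i:\theta_tz_i>U\},$$
where $U$ is uniform on $[0,1)$ and independent of $S$. In both cases, replace $S$ by $S\cup S_t$.

4. *Compression.* Set $P_{a_i}=A_{1:t-1}\cup\{a_1,\dots,a_{i-1}\}$, and set $P_v=P_{a_k}$ for $v\in V_t\setminus A_t$. Define
$$\psi_v(X)=\begin{cases}\mathbf 1[v\in X]\,f(v\mid X\cap P_v),&v\in A_t,\\ f(v\mid X\cap P_v),&v\in V_t\setminus A_t.\end{cases}$$
Replace the law of $S$ by one that uses at most $|V_{1:t}|+1$ of its current outcomes and preserves $\mathbb E\psi_v(S)$ for all $v\in V_{1:t}$.

The integrand in (2) is a non-negative step function with at most $i$ pieces, so prices can be computed exactly. The law in Step 4 exists by Carathéodory's theorem. To find it, repeatedly shift the probabilities along an affine dependence among the vectors $(\psi_v(X))_{v\in V_{1:t}}$ until one probability vanishes.

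### C. A variant for submodular objectives

The variant takes as further inputs an integer $m\ge1$ and the curvature $\kappa_f$, defined below.

**Algorithm 2.** Let $\ell_v=(1-\kappa_f)f(v)$. For $X\subseteq V\times[m]$, let $X^j=\{v:(v,j)\in X\}$ and
$$\phi(X)=\sum_{j=1}^m\big[f(X^j)+m\,\ell(X^j)\big].\tag{3}$$
Run Algorithm 1 on $\phi$ with ground sets $V_t\times[m]$. Whenever a pair $(v,j)$ is selected, discard all other copies of $v$. At step $t$, output the set $A_t$ of first coordinates of the selected pairs.

Each selected element affects the marginal gains in only one of the $m$ summands. This further limits its influence on later choices.

## IV. Performance Guarantees

### A. Curvature and total curvature

**Definition 2 (Submodularity).** A function $f$ is *submodular* if $f(v\mid X)\ge f(v\mid Y)$ whenever $X\subseteq Y\subseteq V\setminus\{v\}$.

**Definition 3 (Curvature [10]).** The *curvature* $\kappa_f$ of a non-decreasing submodular $f$ is the least $\kappa\in[0,1]$ such that $f(v\mid V\setminus\{v\})\ge(1-\kappa)f(v)$ for all $v$.

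**Definition 4 (Total curvature [11]).** The *total curvature* $c_f$ of a non-decreasing $f$ is the least $c\in[0,1]$ such that
$$f(v\mid X)\ge(1-c)f(v\mid Y)\quad\text{for all }v\text{ and all }X,Y\subseteq V\setminus\{v\}.$$

For submodular $f$ we have $c_f=\kappa_f$, and this number can be computed with $2|V|+1$ evaluations.

### B. Performance analysis for Algorithms 1 and 2

Define
$$\Gamma(c,\rho)=\max\Big\{(1-c)^2,\ 1-\frac{c}{1-\rho}\Big\}.$$
When $\rho=1$, the second entry of this maximum, and of the maximum in (5), is omitted.

**Theorem 1 (Performance of Algorithm 1).** *Let $A_1,\dots,A_T$ be the output of Algorithm 1. Let $B_t\subseteq A_t$ be any sets with $|B_t|\le\beta_t$, and let $R=A_{1:T}\setminus B_{1:T}$.*

1. *(Approximation performance) For every non-decreasing $f$,*
$$f(R)\ge\Gamma(c_f,\rho)\,f^\star.\tag{4}$$
*If $f$ is also submodular, then*
$$f(R)\ge\max\Big\{1-\kappa_f,\ \frac{1-\rho}{1-\rho+\kappa_f}\Big\}f^\star.\tag{5}$$
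2. *(Running time) Step $t$ uses $O\big((1+|V_{1:t-1}|)\,|V_t|\,\alpha_t^2\big)$ evaluations of $f$ and polynomially many arithmetic operations.*

**Theorem 2 (Performance of Algorithm 2).** *Let $f$ be non-decreasing and submodular, let $\rho<1$, and let $m=\max\{1,\lceil2b\rceil\}$. Algorithm 2 uses polynomially many evaluations and arithmetic operations. For any removals $B_t\subseteq A_t$ with $|B_t|\le\beta_t$, the surviving set $R$ satisfies*
$$f(R)\ge\Big(1-\kappa_f+\kappa_f\frac{m-b}{m(m+1)}\Big)f^\star\ge\Big(1-\kappa_f+\frac{\kappa_f(1-\rho)}4\Big)f^\star.\tag{6}$$
*For $\rho\le1/3$, the first ratio equals $1-\kappa_f/(2(1-\rho))$.*

Neither algorithm looks at the removals. The guarantees therefore hold even if the attacker sees all of $A_1,\dots,A_T$ before removing anything.

### C. Optimality of the guarantees

**Theorem 3 (Limits on all algorithms).** *Fix $c,\kappa\in[0,1]$, $\bar\rho\in[0,1)$, $T\ge1$, and $\varepsilon>0$. For each statement below, there are $\eta>0$ and an integer $K$ such that it holds for all sufficiently large $\alpha$.*

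*Let $\alpha_t=\alpha$, $\beta_t=\lfloor\bar\rho\alpha\rfloor$, and $|V_t|=K\alpha$ for all $t$. Consider any randomized algorithm that observes the removals and evaluates $f$ on at most $e^{\eta\alpha}$ subsets of $V$. Let $R$ be its surviving set.*

1. *There are a non-decreasing $f$ with $c_f\le c$ and $f^\star>0$, and an attacker, such that $\mathbb Ef(R)\le(\Gamma(c,\bar\rho)+\varepsilon)f^\star$.*
2. *There are a non-decreasing submodular $f$ with $\kappa_f\le\kappa$ and $f^\star>0$, and an attacker, such that $\mathbb Ef(R)\le(1-\kappa\bar\rho+\varepsilon)f^\star$.*

The ratios in (4), (5), and the right side of (6) are non-increasing in the curvature and in $\rho$. Theorems 1–3 therefore give the last column of the following table. It is the best ratio that polynomially many evaluations can guarantee over each class, for every $T$. The rows with unrestricted $\rho$ follow by letting $\bar\rho\to1$.

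| Class of instances | Ratio in [1] | Myopic rule | Best possible ratio |
|---|---|---|---|
| $c_f\le c$, $\rho\le\bar\rho$ | $(1-c)^5$ | $(1-c)^2$ | exactly $\Gamma(c,\bar\rho)$ |
| $c_f\le c$, any $\rho$ | $(1-c)^5$ | $(1-c)^2$ | exactly $(1-c)^2$ |
| submodular, $\kappa_f\le\kappa$, $\rho\le\bar\rho$ | $(1-\kappa)^4$ | $1-\kappa$ | between $1-\kappa+\frac{\kappa(1-\bar\rho)}4$ and $1-\kappa+\kappa(1-\bar\rho)$ |
| submodular, $\kappa_f\le\kappa$, any $\rho$ | $(1-\kappa)^4$ | $1-\kappa$ | exactly $1-\kappa$ |

**Dependence on the removal fraction.** Let $0<c<1$. At $\rho=0$, the ratio $\Gamma(c,\rho)$ equals the removal-free optimum $1-c$ of [11]. It decreases until $\rho=(1-c)/(2-c)$, and equals $(1-c)^2$ from then on. Thus the myopic ratio can be improved exactly when $\rho<(1-c)/(2-c)$. For $c=1/2$ and $\rho=1/10$, the ratio of [1] is $1/32$, the myopic ratio is $1/4$, and the optimal ratio is $4/9$.

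**The role of feedback.** Theorem 3 allows randomization, observation of removals, and evaluations involving future elements. Algorithm 1 uses none of these. For monotone objectives of bounded total curvature, they do not improve the worst-case ratio.

**The role of submodularity.** For submodular objectives with $\kappa>0$, the myopic ratio can be improved at every $\rho<1$. The largest possible improvement is $\kappa(1-\rho)$, up to a factor of four. For $\kappa=1/2$ and $\rho=1/10$, the ratio of [1] is $1/16$, the myopic ratio is $1/2$, and Theorem 2 gives $13/18$.

## V. Concluding Remarks & Future Work

We determined the approximability of Problem 1 for monotone objectives, for all values of the total curvature, the removal fraction, and the horizon. For submodular objectives, we determined the best ratio that depends on curvature alone.

Two questions remain. First, the exact submodular ratio at a fixed $\rho\in(0,1)$ is not settled here: our upper and lower bounds on the gain over $1-\kappa$ differ by a factor of up to four. Second, Algorithm 1 uses more evaluations than the algorithm of [1]. We do not know whether $\Gamma(c,\rho)$ can be attained with $O(|V_t|\alpha_t)$ evaluations per step.

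## Appendix A. Notation

In Appendices B–D, let $A=A_{1:T}$, $B=B_{1:T}$, and $R=A\setminus B$. Enlarging a removal cannot increase $f(R)$, so we assume $|B_t|=\beta_t$.

The symbol $S$ denotes the random set held at termination, unless stated otherwise. Expectations are over $S$; the sets $A$, $B$, and $R$ are fixed. For $v\in A$, the set $P_v$ consists of all elements selected before $v$.

Write $\theta_v=\theta_t$ for $v\in V_t$. If $\rho<1$, then $\beta_t\le b(\alpha_t-\beta_t)$ for every $t$. Hence
$$\theta(B)\le b\,\theta(R),\qquad 1+b=\frac1{1-\rho}.\tag{7}$$

## Appendix B. Preliminary Lemmas

**Lemma 1.** *In Algorithm 1,*
$$\mathbb E\psi_v(S)=\theta_v\quad(v\in A),\qquad\mathbb E\psi_v(S)\le\theta_v\quad(v\in V\setminus A).$$
*In Algorithm 2, with $\phi$ in place of $f$, the equality holds for the selected pairs, and the inequality holds for every copy of every $v\notin A$.*

*Proof.* Let $v\in V_t$. Compression preserves $\mathbb E\psi_v(S)$, and adding elements of later ground sets to $S$ does not change $\psi_v(S)$. It thus suffices to prove the claim just after the rescaling of step $t$. Write $S=S'\cup S_t$, where $S'$ is the random set from the previous step. For fixed $X\subseteq V_t$, we have $\mathbb Ef(v\mid S'\cup X)=h(v\mid X)$.

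Suppose the step is degenerate. For large $\omega$, the integrand in (2) equals $h(v)$, so an infinite price implies $h(v)=0$. Since $S_t=\emptyset$, every rejected $v$ has $\mathbb E\psi_v(S)=h(v)=0$, and every selected $v$ has $\psi_v(S)=0$.

Otherwise, $S_t\cap\{a_1,\dots,a_{i-1}\}=Z_{i-1}(U/\theta_t)$, and $U/\theta_t$ is uniform on $[0,z_k)$ and independent of $S'$. Since $z_i\le z_k$,
$$\mathbb E\psi_{a_i}(S)=\theta_t\int_0^{z_i}h\big(a_i\mid Z_{i-1}(\omega)\big)\,d\omega=\theta_t.$$
A rejected $v$ was available in iteration $k$, so $\pi_k(v)\ge z_k$. Therefore
$$\mathbb E\psi_v(S)=\theta_t\int_0^{z_k}h\big(v\mid Z_{k-1}(\omega)\big)\,d\omega\le\theta_t.$$
In Algorithm 2, no copy of an element outside $A$ is ever discarded, so the same proof applies. ∎

The next lemma is a form of [1, Lemma 7]; for $T=1$, see [3].

**Lemma 2.** *There is a set $O\subseteq V\setminus B$ such that $f(O)\ge f^\star$ and $|O\cap V_t|=\alpha_t-\beta_t$ for all $t$.*

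*Proof.* Consider the attacker who answers any selection $A'_t$ by removing $A'_t\cap B_t$, together with enough other elements to make $\beta_t$ removals. An optimal designer obtains at least $f^\star$ against this attacker. Let $O$ be the surviving set. ∎

Fix this $O$ through Appendix D. It satisfies
$$O\cap A=O\cap R,\qquad|(O\setminus A)\cap V_t|=|(R\setminus O)\cap V_t|\quad\text{for all }t.\tag{8}$$

**Remark 1 (The myopic rule).** Lemma 2 and (8) hold for any selections. Let $w_v=f(v)$, and suppose each $A_t$ consists of $\alpha_t$ elements of largest weight. Then (8) gives $w(R)\ge w(O)$. Definition 4 gives $f(R)\ge(1-c_f)w(R)$ and $w(O)\ge(1-c_f)f(O)$. For submodular $f$, we have $w(O)\ge f(O)$. The ratios $(1-c_f)^2$ and $1-\kappa_f$ follow, as in [7], [8].

**Lemma 3.** *Suppose $0\le\lambda_v\le f(v\mid X)$ for all $v$ and all $X\not\ni v$. Let*
$$M=\sum_{v\in R}\max\{\lambda_v,\theta_v\}.$$
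*Then $\theta(R)\le M$, and:*

- *(i) $\lambda_v\Pr(v\in S)\le\theta_v$ for $v\in A$, and $\lambda_v\le\theta_v$ for $v\notin A$;*
- *(ii) $\lambda(O\cap A)+\theta(O\setminus A)\le M$;*
- *(iii) $f(R)\ge\mathbb Ef(S\cap R)+M-\theta(R)$;*
- *(iv) if $f$ is submodular, then $f(R)\ge M$.*

*Proof.* The bound $\theta(R)\le M$ holds term by term. Part (i) follows from Lemma 1 by bounding each marginal gain below by $\lambda_v$. By (8), the left side of (ii) equals $\lambda(R\cap O)+\theta(R\setminus O)$, which is at most $M$.

For (iii), add the elements of $R\setminus S$ to $S\cap R$ one at a time. This gives $f(R)\ge f(S\cap R)+\lambda(R\setminus S)$. By (i),
$$\mathbb E\lambda(R\setminus S)=\sum_{v\in R}\lambda_v\big(1-\Pr(v\in S)\big)\ge\sum_{v\in R}(\lambda_v-\theta_v)^+=M-\theta(R).$$

For (iv), telescope in the order of selection and use submodularity:
$$f(S\cap R)=\sum_{v\in S\cap R}f(v\mid S\cap R\cap P_v)\ge\sum_{v\in R}\psi_v(S).$$
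Lemma 1 gives $\mathbb Ef(S\cap R)\ge\theta(R)$. Now apply (iii). ∎

**Lemma 4.** *For every non-decreasing submodular $g$ on $V$ and every $Y\subseteq A$,*
$$g(O)\le g(R)+\sum_{v\in Y\cap B}g(v\mid Y\cap P_v)+\sum_{v\in O\setminus A}g(v\mid Y\cap P_v).$$

*Proof.* Starting from $R$, add the elements of $Y\cap B$ in their order of selection, and then the elements of $O\setminus A$. When $v$ is added, the current set contains $Y\cap P_v$, so the gain is at most $g(v\mid Y\cap P_v)$. By (8), the final set contains $O$. ∎

## Appendix C. Proof of Theorem 1

### A. Approximation performance

Write $c=c_f$ and $\gamma=1-c$. Apply Lemma 3 with $\lambda_v=\min_{X\not\ni v}f(v\mid X)$. By Definition 4,
$$\gamma f(v\mid X)\le\lambda_v\le f(v\mid X)\qquad(v\notin X).\tag{9}$$
Telescoping gives $\gamma f(X)\le\lambda(X)\le f(X)$ for every $X$. Lemma 2 and Lemma 3(i)–(ii) then yield
$$\gamma f^\star\le\gamma f(O)\le\lambda(O)\le\lambda(O\cap A)+\theta(O\setminus A)\le M.\tag{10}$$

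*Proof of (4).* For $v\in A$, Lemma 1 and (9) give $\gamma\theta_v\le\lambda_v$. Thus $\gamma M\le\lambda(R)\le f(R)$. Together with (10), this proves $f(R)\ge\gamma^2f^\star$.

For the second entry of $\Gamma$, we may assume that $\rho<1$ and that
$$1-\frac c{1-\rho}=\gamma-cb>0.$$
In particular, $\gamma>0$. Telescoping gives $f(S)=\sum_{v\in A}\psi_v(S)$, so $\mathbb Ef(S)=\theta(R)+\theta(B)$. By (9) and Lemma 3(i),
$$\gamma\,\mathbb E\big[f(S)-f(S\cap R)\big]\le\mathbb E\lambda(S\cap B)\le\theta(B).$$
Consequently,
$$\gamma\,\mathbb Ef(S\cap R)\ge\gamma\,\theta(R)-c\,\theta(B).$$
Using Lemma 3(iii), then (7) with $\theta(R)\le M$, and then (10), we obtain
$$\gamma f(R)\ge\gamma M-c\,\theta(B)\ge(\gamma-cb)M\ge(\gamma-cb)\,\gamma f^\star.$$
Dividing by $\gamma$ completes the proof. ∎

*Proof of (5).* Let $f$ be submodular, so that $c=\kappa_f$. Lemma 3(iv) and (10) give $f(R)\ge M\ge(1-\kappa_f)f^\star$.

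Now assume $\rho<1$, and let $g(X)=f(X)-\lambda(X)$. This function is submodular. By (9), $0\le g(v\mid X)\le\kappa_ff(v\mid X)$. Hence $g$ is non-decreasing and $g(R)\le\kappa_ff(R)$.

Apply Lemma 4 with $Y=S$ and take expectations. By Lemma 1,
$$g(O)\le g(R)+\kappa_f\,\theta(B)+\theta(O\setminus A)-\lambda(O\setminus A).$$
Add $\lambda(O)$ to both sides. By (7) and Lemma 3(ii) and (iv),
$$f^\star\le f(O)\le\kappa_ff(R)+\kappa_fbM+M\le\Big(1+\frac{\kappa_f}{1-\rho}\Big)f(R).$$
This is the second bound in (5). ∎

### B. Running time

At the start of step $t$, the set $S$ has at most $N=1+|V_{1:t-1}|$ outcomes. One evaluation of $h$ therefore takes $O(N)$ evaluations of $f$. Selection computes at most $\alpha_t|V_t|$ prices, each from $O(\alpha_t)$ values of $h$. This takes $O(N|V_t|\alpha_t^2)$ evaluations of $f$.

After rescaling, $S$ has at most $N\alpha_t$ outcomes. The values $\psi_v$ for $v\in V_{1:t-1}$ are inherited from the previous step. Those for $v\in V_t$ take $O(N\alpha_t|V_t|)$ evaluations. Compression then needs at most $N\alpha_t$ Gaussian eliminations and no further evaluations. ∎

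## Appendix D. Proof of Theorem 2

Since $b=\max_t\beta_t/(\alpha_t-\beta_t)\le|V|$, we have $m\le2|V|+1$. Once $\ell$ is known, an evaluation of $\phi$ takes $m$ evaluations of $f$. The running-time claim follows as in Appendix C.

Write $\kappa=\kappa_f$, $\gamma=1-\kappa$, $g=f-\ell$, and $\lambda=(m+1)\ell$. The function $g$ is submodular, and $0\le g(v\mid X)\le\kappa f(v)$. By (3), for $(v,j)\notin X$,
$$\phi\big((v,j)\mid X\big)=\lambda_v+g(v\mid X^j).\tag{11}$$
Thus $\phi$ is non-decreasing and submodular, and $\lambda_v$ is a lower bound on the marginal gains of every copy of $v$. Moreover,
$$g(v\mid X^j)\le\frac{\kappa}{1+m\gamma}\,\phi\big((v,j)\mid X\big).\tag{12}$$
Indeed, since $1+m\gamma-\kappa=(m+1)\gamma$, inequality (12) rearranges to $(m+1)\gamma\,g(v\mid X^j)\le(m+1)\gamma\,\kappa f(v)$.

Let $\theta$ and $S$ be the levels and the random set produced by the run on $\phi$. Each element of $A$ has exactly one selected copy. Let $\tilde R$ be the set of selected copies of the elements of $R$, and let $M=\sum_{v\in R}\max\{\lambda_v,\theta_v\}$. The proof of Lemma 3(iv) uses only the equalities in Lemma 1, so it applies to $\phi$ and $\tilde R$. It gives
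$$M\le\phi(\tilde R)=\lambda(R)+\sum_{j=1}^mg(\tilde R^j)\le(m+1)\ell(R)+m\,g(R).\tag{13}$$

Next, identify each selected pair with its first coordinate, so that the sets $P_v$ become subsets of $A$. All copies of an element $v\notin A$ share the same $P_v$. By Lemma 1 and (11),
$$\mathbb E\,g(v\mid S^j\cap P_v)\le\theta_v-\lambda_v\qquad(v\notin A,\ j\in[m]).$$
An element of $B$ can belong to $S^j$ only for its selected label $j$. So Lemma 1 and (12) give
$$\sum_{j=1}^m\mathbb E\sum_{v\in S^j\cap B}g(v\mid S^j\cap P_v)\le\frac{\kappa\,\theta(B)}{1+m\gamma}.$$
Apply Lemma 4 with $Y=S^j$, take expectations, and average over $j\in[m]$:
$$g(O)\le g(R)+\frac{\kappa\,\theta(B)}{m(1+m\gamma)}+\theta(O\setminus A)-\lambda(O\setminus A).$$

Set $\delta=\kappa b/(m(1+m\gamma))$, and add $\lambda(O)$ to both sides. Lemma 3(ii) depends only on (8), so it holds here too. With (7) and (13), it yields
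$$g(O)+\lambda(O)\le g(R)+(1+\delta)M\le(1+\delta)\big(g(R)+M\big)\le(1+\delta)(m+1)f(R).$$
By submodularity, $\ell(O)\ge\gamma f(O)$. Hence the left side equals $f(O)+m\ell(O)\ge(1+m\gamma)f^\star$. Since $1/(1+\delta)\ge1-\delta$,
$$f(R)\ge\frac{1+m\gamma-\kappa b/m}{m+1}\,f^\star=\Big(\gamma+\kappa\frac{m-b}{m(m+1)}\Big)f^\star.$$

Finally, $2b\le m\le2b+1$. Thus $m-b\ge m/2$ and $m+1\le2/(1-\rho)$, which gives the second inequality in (6). If $\rho\le1/3$, then $m=1$, and the first ratio is $1-\kappa(1+b)/2=1-\kappa/(2(1-\rho))$. ∎

## Appendix E. Proof of Theorem 3

The claimed ratios are continuous in $c$ and $\kappa$, and the function classes grow with these parameters. We may therefore assume $c<1$ and $\kappa<1$.

### A. The hidden sets

Let $\gamma=1-c$, and let $\xi\in(0,1-\bar\rho)$ be a small constant. Define
$$\begin{aligned}&\text{for statement 1:}&&p=\min\Big\{\bar\rho+\xi,\ \frac{\gamma}{1+\gamma}\Big\},&&\mu=1-\frac c{1-p};\\&\text{for statement 2:}&&p=\bar\rho+\xi,&&\mu=1-\kappa p.\end{aligned}$$
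The function $1-c/(1-p)$ is non-increasing in $p$ and equals $\gamma^2$ at $p=\gamma/(1+\gamma)$. Hence, as $\xi\to0$, the number $\mu$ tends to the claimed ratio $\mu_0$, which is $\Gamma(c,\bar\rho)$ or $1-\kappa\bar\rho$. Fix $\xi$ so small that $\xi'=\xi/(1-\bar\rho)$ satisfies
$$\frac{\mu+4\xi'}{1-\xi'}<\mu_0+\varepsilon.\tag{14}$$
Set
$$K=\lceil2/p\rceil,\qquad\eta=\xi^2/K,\qquad r=\xi\alpha,\qquad d=\alpha-\lfloor\bar\rho\alpha\rfloor.$$
Then $r\le\xi'd$.

Let $H_t\subseteq V_t$ contain each element with probability $p$, independently over all elements and steps. Call $X\subseteq V_t$ *typical* if
$$\big|\,|X\cap H_t|-p|X|\,\big|\le r.$$
By Hoeffding's inequality, a fixed set is not typical with probability at most $2e^{-2r^2/(K\alpha)}=2e^{-2\eta\alpha}$.

### B. The objective functions

We take $f(X)=\sum_tf_t(X\cap V_t)$, where $f_t$ depends only on $H_t$ and has the following properties.

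- **(P1)** $f_t(\emptyset)=0$, all marginal gains of $f_t$ lie in $(0,1]$, and $f_t$ belongs to the required class.
- **(P2)** On typical sets, $f_t$ agrees with a function $f^0$ of the same class that does not depend on $H_t$.
- **(P3)** If $X\subseteq H_t$ and $|X|\ge d$, then $f_t(X)\ge d-r$.
- **(P4)** If $|X|=d$ and $|X\cap H_t|\le3r$, then $f_t(X)\le\mu d+4r$.

Since the $V_t$ are disjoint, (P1) implies that $f$ belongs to the required class. Since $d\ge1$, it also implies $f^\star>0$.

*Construction for statement 1.* Here $\gamma^2\le\mu\le\gamma$ and $p+(1-p)\mu=\gamma$. Let $w_v=1$ on $H_t$ and $w_v=\mu$ on $V_t\setminus H_t$. With $\sigma(y)=\operatorname{sign}(y)(|y|-r)^+$, define
$$f_t(X)=\gamma|X|+\sigma\big(w(X)-\gamma|X|\big).$$
The function $\sigma$ is non-decreasing and 1-Lipschitz, so every marginal gain of $v$ lies between $\gamma$ and $w_v$. The gains thus lie in $[\gamma,1]$ for $v\in H_t$, and in $[\gamma^2,\gamma]$ for $v\notin H_t$. The total curvature is at most $1-\gamma=c$, which proves (P1).

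The identity
$$w(X)-\gamma|X|=(1-\mu)\big(|X\cap H_t|-p|X|\big)$$
proves (P2) with $f^0(X)=\gamma|X|$. Finally, $|f_t(X)-w(X)|\le r$ for every $X$, which gives (P3) and (P4).

*Construction for statement 2.* Define $f_t(X)=(1-\kappa)|X|+\kappa\,g_t(X)$, where
$$g_t(X)=\min\Big\{d,\ |X\cap H_t|+\min\big\{|X\setminus H_t|,\ (1-p)d+r\big\}\Big\}.$$
Sums, and truncations by a constant, preserve the class of non-decreasing submodular functions. So $g_t$ is in this class, and its marginal gains lie in $[0,1]$. The marginal gains of $f_t$ then lie in $[1-\kappa,1]$, which proves (P1).

For typical $X$,
$$|X\cap H_t|+(1-p)d+r\ge p|X|+(1-p)d\ge\min\{|X|,d\}.$$
Hence $g_t(X)=\min\{|X|,d\}$, which proves (P2). Under the hypothesis of (P3), $g_t(X)=d$. Under that of (P4), $g_t(X)\le(1-p)d+4r$. Both properties follow.

### C. Comparison of the algorithm with the optimum

Below, $o(1)$ refers to $\alpha\to\infty$, uniformly over algorithms.

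With probability $1-o(1)$, every $V_t$ is typical. Then $|H_t|\ge2\alpha-r\ge\alpha$, so a designer who knows $f$ can select every $A_t$ inside $H_t$. By (P3),
$$\mathbb Ef^\star\ge(1-o(1))\,T(d-r)\ge(1-o(1))(1-\xi')\,Td.\tag{15}$$

Against the given algorithm, the attacker removes exactly $\lfloor\bar\rho\alpha\rfloor$ elements of $A_t$. It takes as many as possible from $H_t$, and breaks ties by a fixed order.

Fix $t$. Condition on the algorithm's random choices and on all $H_s$ with $s\ne t$. Simulate the play up to the selection of $A_t$, with $f_t$ replaced by $f^0$. The attacker's move at step $s<t$ depends only on $A_s$ and $H_s$, so this simulation does not depend on $H_t$.

Consider the simulated $A_t$ and the intersections of the simulated queries with $V_t$. By a union bound, they are all typical with probability at least
$$1-2(e^{\eta\alpha}+1)e^{-2\eta\alpha}=1-o(1).$$
On this event, (P2) and induction over the queries show that the actual play agrees with the simulation. In particular, the actual $A_t$ is typical. For large $\alpha$, the number of surviving elements of $H_t$ is then at most
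$$\big(p\alpha+r-\lfloor\bar\rho\alpha\rfloor\big)^+\le2r+1\le3r.$$
By (P4), $f_t(R\cap V_t)\le\mu d+4r$. Off this event, (P1) gives $f_t(R\cap V_t)\le d$. Summing over $t$,
$$\mathbb Ef(R)\le\big(\mu+4\xi'+o(1)\big)\,Td.\tag{16}$$

By (14)–(16), $\mathbb E\big[f(R)-(\mu_0+\varepsilon)f^\star\big]\le0$ for all sufficiently large $\alpha$. Hence some realization of $H_1,\dots,H_T$ satisfies $\mathbb Ef(R)\le(\mu_0+\varepsilon)f^\star$, where the expectation is now over the algorithm's random choices only. This realization defines the required function and attacker. ∎
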